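# Decompositions of a Large Tensor in a Fixed Number of Block Terms: The Size of the Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the blocks must be if a real or complex tensor is to be a sum of a fixed number $R$ of block terms, in the limit in which all dimensions grow. At any order, we prove that generic blocks that take up at most half of every mode span a space of asymptotically the largest possible dimension, whatever their shapes. For $(I\times\cdots\times I)$ tensors of order $d\ge3$ and $R\ge2^d$, it follows that $R$ terms of size $(R^{-1/d}+o(1))I$ suffice for every tensor, while a smaller constant gives only a set of measure zero. For $2\le R<2^d$ the optimal constant exceeds $R^{-1/d}$. At order three we determine it for every $R$ except $6$. It is $1$ for $R\le3$, $3/4$ for $R=4$, $3/5$ for $R=5$, and a root $0.5231\ldots$ of an explicit cubic for $R=7$. For $R=6$ it lies between $0.5537$ and $0.5625$.

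**Key words.** block term decomposition, generic rank, typical rank, Khatri–Rao product, subspace arrangement

**AMS subject classifications.** 15A69, 15A03, 14N07

## 1. Introduction

A block term decomposition writes a tensor as a sum of terms of low multilinear rank. It was introduced by De Lathauwer [11], and it includes the Tucker decomposition (one block) and PARAFAC (scalar blocks). In [11, section 7] he observes that the number of blocks can be traded against their size. He asks which combinations give a decomposition with probability one, and which give one with positive probability.

We study this question near the Tucker end. The number $R$ of terms is fixed, the dimensions tend to infinity, and the block sizes are proportional to the dimensions. Almost all parameters are then in the cores, so the total volume of the blocks must be at least the volume of the tensor. The question is whether this is enough. Eight cubes of half size fill a cube, but nine congruent cubes cannot tile one. We show that nine block terms of size $0.481\,I$ nevertheless represent every sufficiently large $(I\times I\times I)$ tensor.

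There are two types of results. The first concerns tensors of any order and blocks of arbitrary, possibly different, shapes. If no block takes up more than half of any mode, then volume is asymptotically the only obstruction (Theorem 4.1). The constant $1/2$ cannot be increased.

The second concerns larger blocks, which necessarily intersect. For $(I\times I\times I)$ tensors and $R$ terms of size $(L,L,L)$, the smallest possible ratio $L/I$ tends to the following limit $\alpha_R$ (Theorem 5.1).

| $R$ | $1,2,3$ | $4$ | $5$ | $6$ | $7$ | $\ge8$ |
|---|---|---|---|---|---|---|
| $\alpha_R$ | $1$ | $3/4$ | $3/5$ | in $[0.5537,\,0.5625]$ | $0.5231\ldots$ | $R^{-1/3}$ |

The limit is the same over $\mathbb R$ and $\mathbb C$. It is also the same whether one asks for a decomposition with positive probability, with probability one, or for every tensor. We have not determined $\alpha_6$.

Subsection 1.1 fixes the notation, and subsection 1.2 discusses earlier work. In section 2 we restate the problem in terms of relative block sizes. Section 3 contains the basic lemmas. Blocks of at most half size are treated in section 4, and third-order decompositions in fewer than eight terms in section 5.

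### 1.1. Notation and basic definitions

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. As in [11], $\bullet_j$ is the mode-$j$ product and $\odot$ is the partitionwise Kronecker (Khatri–Rao) product. We write $x_+=\max(x,0)$, and $\hat x=\min(x,1-x)$ for $0\le x\le1$. If $Y$ is a space of linear forms on $M$ and $M'\subseteq M$, then $Y|_{M'}$ is the space of their restrictions to $M'$. A property is generic if it holds on a nonempty Zariski open set.

**Definition 1.1.** A *decomposition of $\mathcal T\in\mathbb K^{I_1\times\cdots\times I_d}$ in $R$ block terms of sizes $L_{jr}\le I_j$* is an expression
$$\mathcal T=\sum_{r=1}^R\mathcal D_r\bullet_1\mathbf A_r^{(1)}\cdots\bullet_d\mathbf A_r^{(d)},\tag{1.1}$$
with $\mathcal D_r\in\mathbb K^{L_{1r}\times\cdots\times L_{dr}}$ and $\mathbf A_r^{(j)}\in\mathbb K^{I_j\times L_{jr}}$.

The sizes are upper bounds on the mode ranks of the terms. For fixed factor matrices $\mathbf A^{(j)}=[\mathbf A_1^{(j)}\ \ldots\ \mathbf A_R^{(j)}]$, the tensors (1.1) form the column space of $\mathbf A^{(1)}\odot\cdots\odot\mathbf A^{(d)}$. This space is
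$$\sum_{r=1}^R A_{1r}\otimes\cdots\otimes A_{dr},\qquad A_{jr}=\operatorname{span}(\mathbf A_r^{(j)}).\tag{1.2}$$
We call its summands *blocks*.

**Definition 1.2.** The sizes $L_{jr}$ are *typical* if the tensors that admit a decomposition (1.1) have positive Lebesgue measure. They are *universal* if $\mathbf A^{(1)}\odot\cdots\odot\mathbf A^{(d)}$ generically has full row rank.

Universality does not depend on $\mathbb K$. For universal sizes one may draw the factor matrices at random, once, and then decompose any tensor by solving a linear system for the cores.

### 1.2. Earlier work

For PARAFAC, the generic rank of cubical third-order tensors is due to Lickteig [17], and the asymptotics of the maximal rank are studied in [8]. Yang [21] gives nondefectivity conditions for terms of rank $(1,L_r,L_r)$.

Two general theorems apply to block terms. The maximal number of terms is at most twice the generic number [5]. The generic number agrees with the parameter count up to an error of the order of the number of parameters in one term [6]. In our regime that error grows with the tensor while $R$ stays fixed. Cutting the tensor along a grid gives the optimal size only when $R$ is a $d$th power.

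For two modes, the codimension of (1.2) is the dimension of the space of homomorphisms between two general representations of a star-shaped quiver. It is governed by the work of Schofield [19] and Crawley-Boevey [9]. That theory does not determine the codimension for three or more modes.

Several of our tools are known. Lemma 3.2 is a form of the result of [9], and we derive it from the theorem on noncommutative rank [12, 15]. The dimension count in Lemma 3.3 is familiar from the multiplicative eigenvalue problem [2, 4]. The bound $1-1/\sqrt5$ in Lemma 3.5 corresponds to the threshold for sums of five projections [16]. Splitting one mode at a time is standard for Segre varieties [1], and the resulting notion of convexity is that of [3]. What we add are splittings that lose no volume and that lead to problems in which only two modes carry irrational proportions.

## 2. Profiles

**Definition 2.1.** A *profile* is a matrix $\mathbf P=(p_{jr})\in[0,1]^{d\times R}$. Its rows correspond to modes and its columns to terms. The *volume* of a column is the product of its entries, and $\operatorname{vol}(\mathbf P)$ is the sum of the column volumes.

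For $\mathbf I=(I_1,\ldots,I_d)$, let $q_{\mathbf I}(\mathbf P)$ be the smallest codimension of (1.2) over all complex subspaces with $\dim A_{jr}=\lfloor p_{jr}I_j\rfloor$, divided by $I_1\cdots I_d$. Generic subspaces attain this minimum. Put
$$h(\mathbf P)=\inf_{\mathbf I}q_{\mathbf I}(\mathbf P).$$
We say that $\mathbf P$ *covers* if $h(\mathbf P)=0$.

Clearly $h\ge(1-\operatorname{vol})_+$, and $h$ is nonincreasing in each entry. It does not change if we permute rows or columns, delete a row of ones, or delete a column that contains a zero. Deleting any column increases $h$ by at most the volume of that column.

**Lemma 2.2.** *We have $q_{\mathbf I}\to h$ uniformly as $\min_jI_j\to\infty$. The function $h$ is continuous, and it is convex in each row when the other rows are fixed.*

*Proof.* Changing the dimension of one $A_{jr}$ by one changes the normalized minimal codimension by at most $1/I_j$. Hence
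$$|q_{\mathbf I}(\mathbf P)-q_{\mathbf I}(\mathbf P')|\le\sum_{j,r}\bigl(|p_{jr}-p'_{jr}|+1/I_j\bigr).\tag{2.1}$$
If we take the direct sum of two systems of subspaces in one mode and keep the other modes fixed, the codimensions add. Taking $\lfloor I_j/J_j\rfloor$ copies, in each mode $j$, of an optimal system for dimensions $\mathbf J$ gives $q_{\mathbf I}\le q_{\mathbf J}+\sum_jJ_j/I_j$. This proves pointwise convergence. Uniformity and continuity follow from (2.1).

Generic subspaces in the other modes are optimal for both summands of a direct sum at once. Summands of relative dimensions $t$ and $1-t$ therefore give convexity in the limit. ∎

We will repeatedly use the following consequence, which we call *splitting a row*. Suppose that a row of $\mathbf P$ is entrywise at least a convex combination of vectors $\mathbf x_i$. If $\mathbf P$ covers whenever that row is replaced by one of the $\mathbf x_i$, then $\mathbf P$ covers. The resulting profiles may themselves be split in different ways.

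**Proposition 2.3.** *Fix a profile $\mathbf P$, and let $\min_jI_j\to\infty$.*

(i) *Suppose that $\mathbf P$ covers, and fix $\varepsilon>0$. Then eventually all sizes $L_{jr}\ge\min(1,p_{jr}+\varepsilon)I_j$ are universal.*

(ii) *Suppose that $\mathbf P$ does not cover, that $L_{jr}/I_j\to p_{jr}$, and that $\max_jI_j^2=o(I_1\cdots I_d)$. Then eventually the sizes $L_{jr}$ are not typical, over either field.*

*Proof.* (i) Put $c_j=\lfloor\varepsilon I_j\rfloor$. We first show that if a subspace $N\subseteq\bigotimes_j\mathbb C^{I_j+c_j}$ meets $\bigotimes_jU_j$ nontrivially for all subspaces $U_j$ of dimension $I_j$, then
$$\dim N\ge\prod_j(c_j+1).\tag{2.2}$$
The subspaces of a given dimension with this property form a closed subset of a Grassmannian, invariant under basis changes in each mode. By the Borel fixed point theorem [7, Theorem 10.4], we may assume that $N$ is invariant under upper triangular basis changes. Then $N$ is spanned by standard basis tensors, and their index set is closed under decreasing any index. Let $U_j$ be spanned by the last $I_j$ basis vectors. The index set must contain an element whose $j$th index exceeds $c_j$ for every $j$. This proves (2.2).

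Now take optimal subspaces for $\mathbf P$ in dimensions $I_j+c_j$, and let $N$ be the annihilator of (1.2). By Lemma 2.2, $\dim N=o(I_1\cdots I_d)$, so (2.2) eventually fails. Thus $N\cap\bigotimes_jU_j=0$ for some $I_j$-dimensional spaces $U_j$ of linear forms. Dually, the images of the blocks under the quotient maps $\mathbb C^{I_j+c_j}\to U_j^*$ span $\bigotimes_jU_j^*$. The image of $A_{jr}$ has dimension at most $\min(1,p_{jr}+\varepsilon)I_j$.

(ii) For fixed factor matrices, the tensors (1.1) form a linear space of dimension at most $(1-h(\mathbf P)+o(1))I_1\cdots I_d$. The factor matrices have $o(I_1\cdots I_d)$ entries. Hence all tensors (1.1) eventually lie in a proper algebraic subset. Its real points and its complex points have measure zero. ∎

Let $\alpha_{R,d}$ be the smallest $\alpha$ for which the $(d\times R)$ profile with all entries equal to $\alpha$ covers. Proposition 2.3 gives the following.

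**Corollary 2.4.** *Fix $R$ and $d\ge3$, and consider $(I\times\cdots\times I)$ tensors and $R$ terms of size $(L,\ldots,L)$. As $I\to\infty$, the smallest typical $L$ over $\mathbb R$, the smallest typical $L$ over $\mathbb C$, and the smallest universal $L$ are all $(\alpha_{R,d}+o(1))I$.*

## 3. Basic lemmas

We use the theorem on noncommutative rank in the following form.

**Theorem 3.1** ([12, 15]). *Let $S$ be a linear space of complex matrices. Let $\delta$ be the maximum of $\dim Y-\dim SY$ over all subspaces $Y$ of their domain, where $SY$ is the span of all images of $Y$. Then, for some $m$, the space $S\otimes\mathbb C^{m\times m}$ contains a matrix whose kernel has dimension $m\delta$.*

It allows us to treat one row of a profile as a vector of weights.

**Lemma 3.2.** *Let $\mathbf b$ be a row of $\mathbf P$. In each other mode, choose subspaces whose relative dimensions are the entries of the corresponding row. Let $M$ be the tensor product of the ambient spaces in these modes, and let $M_r\subseteq M$ be the tensor product of the $r$th subspaces. Then $h(\mathbf P)\le\delta/\dim M$, where*
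$$\delta=\max_{Y\subseteq M^*}\Bigl(\dim Y-\sum_rb_r\dim Y|_{M_r}\Bigr).\tag{3.1}$$

*Proof.* By continuity we may assume that $b_r=l_r/l$ with integers $l_r,l$. Let $\pi_r:M^*\to M_r^*$ be restriction. Let $S$ consist of the maps
$$(\pi_r\otimes\mathbf Z_r)_r:\ M^*\otimes\mathbb C^l\to\bigoplus_rM_r^*\otimes\mathbb C^{l_r},\qquad\mathbf Z_r\in\mathbb C^{l_r\times l}.$$
Given a subspace $Y'$ of the domain, let $Y$ be minimal with $Y'\subseteq Y\otimes\mathbb C^l$. Then $SY'=\bigoplus_r\pi_rY\otimes\mathbb C^{l_r}$, so $\dim Y'-\dim SY'\le l\delta$.

By Theorem 3.1, there are matrices $\mathbf Z_r\in\mathbb C^{l_rm\times lm}$ for which the kernel of $(\pi_r\otimes\mathbf Z_r)_r$ has dimension at most $lm\delta$. This kernel is the annihilator of $\sum_rM_r\otimes\operatorname{span}(\mathbf Z_r^T)$. ∎

The next lemma limits the spaces $Y$ that can occur. In its statement, $F(t)$ is the fiber of $F$ at $t$. Subbundles of degree zero are simply constant subspaces.

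**Lemma 3.3.** *Fix distinct $t_1,\ldots,t_R\in\mathbb C$ and a bound $G$. Let $A_r\subseteq\mathbb C^n$ be generic subspaces of dimensions $na_r$. Let $F$ be any subbundle of the trivial bundle with fiber $(\mathbb C^n)^*$ on the projective line, of rank $nf$ and degree $-ng\ge-G$. Put $n\rho_r=\dim F(t_r)|_{A_r}$. Then*
$$\sum_r(f-\rho_r)(a_r-\rho_r)\le f(1-f)+g.\tag{3.2}$$

*Proof.* Such subbundles are maps of degree $ng$ from the projective line to a Grassmannian. When they exist, they form a variety of dimension $n^2(f(1-f)+g)$ [20]. For fixed $F$, the rank condition on $A_r$ has codimension $n^2(f-\rho_r)(a_r-\rho_r)$. If (3.2) fails, the tuples $(A_r)$ that admit such an $F$ therefore lie in a proper algebraic subset. There are only finitely many possibilities for $f$, $g$ and the $\rho_r$. ∎

We can now handle profiles with two unrestricted rows.

**Lemma 3.4.** *Let $\mathbf P$ consist of two rows $\mathbf a$, $\mathbf b$ and $e\ge0$ rows with all entries $1/2$. Suppose that there is a $\lambda\ge1$ for which the numbers $w_r=\lambda b_r$ are at most $1$ and*
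$$\sum_ra_rb_r\ge2^e,\qquad\sum_r\hat a_r\hat w_r\ge1.\tag{3.3}$$
*Then $\mathbf P$ covers.*

*Proof.* Round the $a_r$ down to multiples of $1/n$. Then (3.3) holds up to errors $O(1/n)$. By continuity, it suffices to prove $h=O(1/n)$ for the rounded profile.

Put $k=2^e$. Choose generic $A_r\subseteq\mathbb C^n$ and distinct numbers $t_r$. In the $i$th of the $e$ additional modes, use the lines in $\mathbb C^2$ spanned by $(1,t_r^{2^{i-1}})$. The tensor product of these vectors has entries $1,t_r,\ldots,t_r^{k-1}$. In Lemma 3.2 we may thus identify $M^*$ with the polynomials of degree less than $k$ with values in $(\mathbb C^n)^*$. Restriction to $M_r$ becomes $y\mapsto y(t_r)|_{A_r}$.

(i) *Passage to a subbundle.* View a nonzero $Y\subseteq M^*$ as a space of sections of the trivial bundle twisted by $k-1$. Let $F(k-1)$ be the saturation of the subsheaf that $Y$ generates, and let $\tau$ be the colength of that subsheaf. Define $f,g,\rho_r$ for $F$ as in Lemma 3.3.

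A globally generated bundle on the projective line has nonnegative degree, and its space of sections has dimension equal to its degree plus its rank. Hence $0\le g\le k-1$ and $\dim Y\le n(kf-g)-\tau$. If $\tau_r$ is the part of the colength at $t_r$, then $\dim Y|_{M_r}\ge n\rho_r-\tau_r$. Since $\sum_rb_r\tau_r\le\tau$, we obtain
$$\frac1n\Bigl(\dim Y-\sum_rb_r\dim Y|_{M_r}\Bigr)\le f\Bigl(k-\sum_ra_rb_r\Bigr)-\Delta,\tag{3.4}$$
where $\Delta=g+\sum_rb_r(\rho_r-fa_r)$.

(ii) *A lower bound on $\Delta$.* If $f=1$, then $\Delta=0$. Otherwise put $x_r=\rho_r/f$ and $y_r=(a_r-\rho_r)/(1-f)$. Both lie in $[0,1]$, and $a_r$ lies between them. From $g\ge0$, $\lambda\ge1$ and (3.2),
$$\begin{aligned}\lambda\Delta&\ge\sum_r\bigl[(f-\rho_r)(a_r-\rho_r)+w_r(\rho_r-fa_r)\bigr]-f(1-f)\\&=f(1-f)\Bigl(\sum_r\bigl[(1-w_r)(1-x_r)y_r+w_rx_r(1-y_r)\bigr]-1\Bigr).\end{aligned}$$
The $r$th summand in the last line is at least $\hat w_r(x_r+y_r-2x_ry_r)$. The symmetric function $x+y-2xy$ is affine in each variable. At the corners of $[0,a]\times[a,1]$ it takes the values $a$, $1$, $2a(1-a)$ and $1-a$, which are all at least $\hat a$. Hence $\lambda\Delta\ge f(1-f)(\sum_r\hat a_r\hat w_r-1)$.

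The right-hand side of (3.4) is therefore at most $O(1/n)$, uniformly in $Y$. Lemma 3.2 completes the proof. ∎

Unless stated otherwise, we apply Lemma 3.4 with $\lambda=1$. The last lemma treats a family of profiles that does not satisfy (3.3). It is needed only in section 5.

**Lemma 3.5.** *If $1-1/\sqrt5\le a\le3/5$, then the profile with five columns equal to $(a,\,1/2,\,2/(5a))^T$ covers.*

*Proof.* We may assume that $a$ is rational. Choose $n$ such that $an$ is an integer, and choose distinct $t_1,\ldots,t_5$. For $an$-dimensional subspaces $A_r\subseteq\mathbb C^n$, put
$$M_r=\{(v,t_rv):v\in A_r\}\subseteq M=\mathbb C^n\otimes\mathbb C^2.$$

(i) *Up to a basis change in $M$, a generic quintuple of $an$-dimensional subspaces has this form.* It suffices to show that $(\mathbf G,A_1,\ldots,A_5)\mapsto(\mathbf GM_r)_r$, with $\mathbf G\in GL(M)$, has a surjective differential at one point. Take $\mathbf G$ equal to the identity. Since $5a\le3$, we can choose coordinate subspaces $A_r$ such that each basis vector belongs to at most three of them.

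Modulo variations of $A_r$, the tangent space $\operatorname{Hom}(M_r,M/M_r)$ becomes $\operatorname{Hom}(A_r,\mathbb C^n)$, by means of the map $(u,v)\mapsto v-t_ru$. A variation of $\mathbf G$ with $(n\times n)$ blocks $\mathbf X_{ij}$ contributes the restriction to $A_r$ of
$$\mathbf X_{21}+t_r(\mathbf X_{22}-\mathbf X_{11})-t_r^2\mathbf X_{12}.$$
This is the value at $t_r$ of an arbitrary quadratic matrix polynomial. Each of its columns has to be prescribed at no more than three points, so the differential is surjective.

(ii) *For a generic quintuple, $\delta=0$ in (3.1).* Put $m=a/2$. The assumption on $a$ gives $5m(1-m)\ge1$. Let $Y\subseteq M^*$ have dimension $2nf$, and put $\dim Y|_{M_r}=2n\rho_r$. Apply Lemma 3.3 in dimension $2n$ with $g=0$, and bound each summand below by its tangent at $\rho_r=fm$. This gives
$$f(1-f)\ge5f(1-f)m(1-m)+\bigl(f(1-m)+m(1-f)\bigr)\sum_r(fm-\rho_r).$$
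Thus $\sum_r\rho_r\ge5fm$, which means that $\delta=0$ for the weights $b_r=1/(5m)$.

Since $\delta$ is invariant under basis changes in $M$, Lemma 3.2 applies. ∎

## 4. Blocks of at most half size

The results of this section can be summarized as follows.

(i) Theorem 4.1: for blocks of at most half size, volume is the only asymptotic obstruction.

(ii) Corollary 4.2: for equal blocks of at most half size in large tensors, the number of terms is the volume ratio rounded up, provided that the limiting ratio is not an integer and no mode dominates.

(iii) Corollary 4.3: for $R\ge2$ equal cubical blocks, the volume bound is attained exactly when $R\ge2^d$.

**Theorem 4.1.** *Let $d\ge2$, and let all entries of the profile $\mathbf P$ be at most $1/2$. Then $h(\mathbf P)=(1-\operatorname{vol}(\mathbf P))_+$. Consequently, for fixed $d$ and $R$ and for sizes $L_{jr}\le I_j/2$, we generically have*
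$$\operatorname{rank}(\mathbf A^{(1)}\odot\cdots\odot\mathbf A^{(d)})=\min\Bigl(\prod_jI_j,\ \sum_r\prod_jL_{jr}\Bigr)-o\Bigl(\prod_jI_j\Bigr)\tag{4.1}$$
*as $\min_jI_j\to\infty$.*

*Proof.* It suffices to show that $\mathbf P$ covers when its volume is $1$. Indeed, if the volume is larger, we decrease entries. If it is smaller, we append columns with entries at most $1/2$ to reach volume $1$, and then delete them again. For $d=2$ and volume $1$, Lemma 3.4 applies with $e=0$. So let $d\ge3$.

All splittings below preserve the volume, and we discard columns that contain a zero. The *mass* of a column is $2^d$ times its volume, so the total mass is $2^d$. An entry is *irregular* if it differs from $1/2$. A column without irregular entries is *regular* and has mass $1$.

(i) *At most one irregular entry in each row.* With the other rows fixed, the rows that give volume $1$ form a hyperplane section of the cube $[0,1/2]^R$. Each vertex of this section has at most one coordinate outside $\{0,1/2\}$. Split the rows into such vertices, one after the other.

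We may now assume that each row has at most one irregular entry. If there are none, Lemma 3.4 applies. Otherwise there are $t$ nonregular columns, with $1\le t\le d$. Each has mass less than $1$. Their total mass is an integer, and is therefore at most $t-1$.

(ii) *At most one irregular entry in each column.* Suppose that one of these $t$ columns has two or more irregular entries, one of them in row $j$. Choose a regular column, and vary the $j$th entries of the two columns so that their total mass stays constant. As the first entry runs through $[0,1/2]$, the mass of the second column stays in $[0,2]$, so its $j$th entry stays in $[0,1]$.

Split row $j$ into the two endpoints of this segment. At each endpoint, the first column is discarded or has lost an irregular entry, and the second column has exactly one irregular entry. At most $d-t$ such steps are needed. Hence at least $2^d-(t-1)-(d-t)=2^d-d+1$ regular columns remain at every stage.

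The profile now consists of $m$ regular columns and columns $\mathbf z_1,\ldots,\mathbf z_d$. Column $\mathbf z_j$ has entry $\theta_j/2$ in row $j$ and entry $1/2$ in every other row, with $\theta_j=0$ if it is absent. We have
$$0\le\theta_j\le2,\qquad\sum_j\theta_j=2^d-m\le d-1.\tag{4.2}$$

(iii) *Separation of the remaining columns.* Divide $\{2,\ldots,d\}$ into two sets whose sizes differ by at most one. Let $s$ be the smallest nonnegative integer with $2^{s+1}\ge d-1$. Both sets are nonempty and have between $s$ and $2^s$ elements. Put $V=2^{d-s}$. Then $V=8$ for $d=3,4$, and $V\ge16$ for $d\ge5$.

For each of the two sets $S$ we construct a new first row. Its entry is $1$ in $\mathbf z_j$ for $j\in S$, and $0$ in $\mathbf z_j$ for $j$ in the other set. Its entry in $\mathbf z_1$ is unchanged.

To define the remaining entries, distribute the regular columns as evenly as possible over $2^s$ groups. By (4.2), each group receives at least $V-2$ of them. Put the columns $\mathbf z_j$, $j\in S$, which now have mass $2\theta_j$, in different groups. Add $\mathbf z_1$ to a group that has received the least mass from these columns.

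In each group, the total mass $u$ of the columns $\mathbf z_j$ satisfies $u\le V-4$. Indeed, (4.2) gives $u\le2\sum_j\theta_j\le4$ for $d=3$, and $u\le6$ for $d\ge5$. For $d=4$, the group that contains $\mathbf z_1$ has $u\le\sum_j\theta_j\le3$, and the other group has $u\le4$.

If a group has $\ell$ regular columns, give each of them the first entry $w=(V-u)/(2\ell)$. Then the group has mass $V$, and
$$\ell w\ge2,\qquad\ell(1-w)\ge V-2-V/2\ge2.\tag{4.3}$$

We claim that the new profile covers. The rows indexed by the other set now have all entries equal to $1/2$. Label the groups by binary strings of length $s$, and split $s$ of these rows into complementary $0$–$1$ vectors according to the digits. In each of the $2^s$ resulting profiles only one group survives, and the $s$ rows of ones can be deleted.

What remains has volume $1$. Apart from the first row $\mathbf b$, at most one row has an irregular entry. Call that row $\mathbf a$; if there is none, let $\mathbf a$ be any row indexed by $S$. By (4.3), $\sum_r\hat a_r\hat b_r\ge\ell\hat w/2\ge1$. The claim follows from Lemma 3.4.

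(iv) *Averaging.* Average the new first row over the two choices of $S$ and over all permutations of the regular columns. The average agrees with the original first row on $\mathbf z_1,\ldots,\mathbf z_d$, and it is constant on the regular columns. The volume is still $1$, so this constant is $1/2$. We have thus split the original first row into rows that give covering profiles. ∎

*Remark 1.* For $d=2$, [11, Lemma 3.5], quoted there from [10], states (4.1) with no error term and no restriction on the sizes. Some restriction is needed. Two blocks of size $(2,2)$ in $\mathbb C^{3\times3}$ always intersect, so they span at most $7$ dimensions rather than $8$.

**Corollary 4.2.** *Let $d\ge3$, $\min_jI_j\to\infty$ and $\max_jI_j^2=o(I_1\cdots I_d)$. Consider terms of size $(L_1,\ldots,L_d)$ with $L_j/I_j\to p_j\in(0,1/2]$, and suppose that $1/(p_1\cdots p_d)$ is not an integer. Then eventually every real or complex tensor is a sum of*
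$$R_0=\lceil1/(p_1\cdots p_d)\rceil$$
*such terms over its field, and the sums of fewer terms have measure zero.*

*Proof.* Choose $p_j'<p_j$ with $R_0\,p_1'\cdots p_d'\ge1$, and apply Theorem 4.1 and Proposition 2.3(i). With $R_0-1$ terms the volume is less than $1$, and Proposition 2.3(ii) applies. ∎

**Corollary 4.3.** *For $d\ge2$ and $R\ge2$, we have $\alpha_{R,d}=R^{-1/d}$ if and only if $R\ge2^d$.*

*Proof.* Put $\alpha=R^{-1/d}$. The volume bound gives $\alpha_{R,d}\ge\alpha$. If $\alpha\le1/2$, equality follows from Theorem 4.1. If $\alpha>1/2$, the volume is $1$ and two blocks intersect in relative dimension at least $(2\alpha-1)^d$. Hence $h\ge(2\alpha-1)^d>0$. ∎

## 5. Third-order decompositions in fewer than eight terms

In this section $d=3$ and $\alpha_R=\alpha_{R,3}$. Put
$$\chi_R(\alpha)=1-R\alpha^3+\binom R2(2\alpha-1)^3.$$
For $R=5,6,7$, this polynomial is strictly decreasing on $[1/2,3/5]$ and has one zero $\xi_R$ there:
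$$\xi_5=3/5,\qquad\xi_6=0.55371\ldots,\qquad\xi_7=0.52311\ldots.$$

**Theorem 5.1.** *We have*

(i) *$\alpha_1=\alpha_2=\alpha_3=1$, $\alpha_4=3/4$ and $\alpha_5=3/5$;*

(ii) *$\xi_6\le\alpha_6\le9/16$;*

(iii) *$\alpha_7=\xi_7$, the root in $[1/2,3/5]$ of $161\alpha^3-252\alpha^2+126\alpha-20$;*

(iv) *$\alpha_R=R^{-1/3}$ for every $R\ge8$.*

Part (iv) is contained in Corollary 4.3. We prove the remaining lower bounds in subsection 5.1 and the upper bounds in subsections 5.2–5.4.

### 5.1. Lower bounds

By monotonicity, it suffices to consider rational $\alpha$ slightly below the stated bound. Take generic subspaces of dimension $\alpha I$. Denote their annihilators in the three modes by $U_r$, $V_r$ and $W_r$.

For $R=3$, the space $U_1\otimes V_2\otimes W_3$ annihilates all blocks. Hence $h\ge(1-\alpha)^3$. The same bound then holds for $R<3$.

For $R=4$, let $2/3\le\alpha<3/4$. The quadruples $(u_r)$ with $u_r\in U_r$ and $\sum_ru_r=0$ form a space of dimension at least $(3-4\alpha)I$. Given such quadruples $(u_r)$, $(v_r)$, $(w_r)$ in the three modes, consider the trilinear form
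$$(x,y,z)\mapsto\det\bigl[\,u_r(x)\ \ v_r(y)\ \ w_r(z)\,\bigr]_{r=1,2,3}.$$
On each of the first three blocks a row of this matrix vanishes, and on the fourth block the rows sum to zero. So the form annihilates all blocks. Any three annihilators in one mode are independent. Hence a quadruple is determined by any one of its members, and the component of the form in $U_1\otimes V_2\otimes W_3$ is $u_1\otimes v_2\otimes w_3$. The construction is therefore injective on the tensor product of the three spaces of quadruples, and $h\ge(3-4\alpha)^3$.

For $R=5,6,7$, let $1/2<\alpha\le3/5$. The intersections of block $r$ with blocks $1,\ldots,r-1$ are generic blocks inside block $r$, of relative size $(2\alpha-1)/\alpha\le1/3$ in each mode. Their total relative volume is at most $6/27$. By Theorem 4.1, they span a space of dimension $(r-1)(2\alpha-1)^3I^3-o(I^3)$. Adding the blocks one at a time gives $h\ge\chi_R(\alpha)$, which is positive for $\alpha<\xi_R$.

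### 5.2. Four and five terms

We write $(u;\mathbf x)$ for a row with first entry $u$ and remaining entries $\mathbf x$. A scalar after the semicolon fills all remaining positions, and $x^{[k]}$ stands for $k$ copies of $x$. We will often use the following observation:

(∗) If two rows have first entry $1$, then replacing the remaining row by $(1;0)$ gives a covering profile.

Indeed, the first block is then the whole space.

For $R=4$, split each constant row $3/4$ into the permutations of $(0,1,1,1)$. Any three such rows leave a column of ones. Hence $\alpha_4\le3/4$.

For $R=5$, split each constant row $3/5$ into the permutations of $(1;1/2)$. Suppose first that two rows have their $1$ in the same column, say the first. The remaining row is at least $\frac12(1;0)+\frac12(0;1)$. By (∗), we are left with four columns that have two entries $1/2$ and one entry $1$, and these cover.

If the three ones are in different columns, the profile is realized by the partition of $\{0,1\}^3$ into the five boxes
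$$\star01,\qquad1\star0,\qquad01\star,\qquad000,\qquad111,$$
where $\star$ denotes a free coordinate. Hence $\alpha_5\le3/5$.

### 5.3. Seven terms

We first treat a family of profiles that occurs twice in the proof.

**Lemma 5.2.** *Let $0.66\le\gamma\le0.67$ and $0.53\le a\le0.55$, and define $s$ by $\gamma(1-a)+3as=1$. Then the $(3\times7)$ profile with rows $(1-a;a)$, $(1;s)$ and $(\gamma;1/2)$ covers.*

*Proof.* The profile has volume $1$. The number $b=6s-5/2=2\gamma+2(1-\gamma)/a-5/2$ lies in $(0,1/2)$. By symmetry in the last six columns, we may replace the second row by $(1;(1/2)^{[5]},b)$. Put
$$c=\frac a{3a-1},\qquad t=1-\frac{1-\gamma}c,\qquad x=\frac1t\Bigl(\frac12-\frac45(1-\gamma)\Bigr).$$
Then $0.84<c<0.9$, $0.59<t<0.64$ and $2/5<2tx<1/2$. Split the third row as
$$(\gamma;1/2)=t\,\bigl(1;x^{[5]},1/(2t)\bigr)+(1-t)\bigl(1-c;(4c/5)^{[5]},0\bigr).\tag{5.1}$$
The second resulting profile has volume $(1-a)(1-c)+2ac=1$. Hence the first has volume $1$ as well, which means that $5x/2+b/(2t)=1$.

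In the first profile, split $(1-a;a)=(1-a)(1;0)+a(0;1)$. By (∗), it remains to consider the two rows $((1/2)^{[5]},b)$ and $(x^{[5]},1/(2t))$. They cover by Lemma 3.4 with $\lambda=2t$, since $5\cdot\frac12\cdot2tx\ge1$.

In the second profile, discard the last column and split
$$(1-a;a)=(1-a)(1;1/2)+a\bigl(0;1/(2c)\bigr).$$
The row $(0;1/(2c))$ leaves five columns $(1/(2c),1/2,4c/5)^T$. They cover by Lemma 3.5, because $1/(2c)=3/2-1/(2a)$ lies in $[0.556,0.591]$.

For the row $(1;1/2)$, split the third row as $(1-c)(1;0)+c(0;4/5)$ and use (∗). Then split $(4/5)^{[5]}$ into the permutations of $(1,1,1,1,0)$. Four columns $(1/2,1/2,1)^T$ remain, and they cover. ∎

We now prove that $\alpha_7\le\xi_7$. Put $\alpha=\xi_7$, $y=2\alpha-1$ and $\gamma=7\alpha-3\approx0.6618$. The constant row $\alpha$ is the average of the permutations of $(\gamma;1/2)$. We may therefore fix the third row to be $(\gamma;1/2)$. Denote the profile with first two rows $\mathbf a$ and $\mathbf b$ by $[\mathbf a,\mathbf b]$.

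The blocks intersect, so the splittings will preserve a corrected volume. Define
$$\chi(\mathbf P)=1-\operatorname{vol}(\mathbf P)+\sum_{r=2}^7\prod_{j=1}^3(p_{j1}+p_{jr}-1).$$
This function is affine in each row. It equals $1-\operatorname{vol}(\mathbf P)$ whenever some row has the form $(1-a;a)$. At the starting profile,
$$\chi[(\alpha;\alpha),(\alpha;\alpha)]=1-7\alpha^3+6y^2(\gamma-1/2)=\chi_7(\alpha)=0.$$
Put
$$a=\frac{1/\alpha-\gamma}{3-\gamma}\approx0.5345,\qquad p=\frac{\alpha+a-1}a\approx0.108,\qquad s=\frac yp\approx0.429,$$
and split the first row as $(\alpha;\alpha)=(1-p)(1-a;a)+p(1;s)$. By the choice of $a$, the first resulting profile has volume $1$. Hence $\chi$ vanishes on it, and so also on the second.

(i) *The profile $[(1-a;a),(\alpha;\alpha)]$.* Split the second row as
$$(\alpha;\alpha)=(1-\alpha)\bigl(0;1/(3a)\bigr)+\alpha(1;s'),\qquad s'\approx0.431.$$
The first part leaves six columns $(a,1/(3a),1/2)^T$, of total volume $1$. They cover by Lemma 3.4, since $6(1-a)(1-1/(3a))\ge1$ for $1/2\le a\le2/3$. The second part then also has volume $1$, and it covers by Lemma 5.2.

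(ii) *The profile $[(1;s),(\alpha;\alpha)]$.* Put $p'=6sy\approx0.119$ and $a'=(1-\alpha)/(1-p')\approx0.5413$. Split the second row as
$$(\alpha;\alpha)=p'\bigl(1;1/(6s)\bigr)+(1-p')(1-a';a').$$
In the first part, use $(\gamma;1/2)\ge\frac12(1;0)+\frac12(0;1)$ and (∗). Six columns $(s,1/(6s),1)^T$ remain. They cover by Theorem 4.1 with $d=2$, since $1/3\le s\le1/2$.

On this first part, $\chi=1-(\gamma+1/2)+(\gamma-1/2)=0$. So $\chi$ vanishes on the second part too, which therefore has volume $1$. It covers by Lemma 5.2, with the first two rows exchanged.

### 5.4. Six terms

We prove that $\alpha_6\le9/16$. The constant row $9/16$ is the average of the permutations of $(7/8;1/2)$, which we take as the third row. Put $\mathbf u=(1;9/20)$, $\mathbf v=(2/5;3/5)$ and $\mathbf w=(0;2/3)$. The constant row $9/16$ is entrywise at least each of
$$\tfrac{13}{48}\mathbf u+\tfrac{35}{48}\mathbf v\qquad\text{and}\qquad\tfrac9{16}\mathbf u+\tfrac7{16}\mathbf w.$$
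Split the first row in the first way. Split the second row in the first way after $\mathbf u$, and in the second way after $\mathbf v$. Up to order, the first two rows are now $[\mathbf u,\mathbf u]$, $[\mathbf v,\mathbf w]$ or $[\mathbf v,\mathbf u]$.

The profile $[\mathbf u,\mathbf u]$ covers by (∗) and Theorem 4.1, as in (ii) above, since $5(9/20)^2>1$. The profile $[\mathbf v,\mathbf w]$ covers by Lemma 3.5.

In $[\mathbf v,\mathbf u]$, we may replace $\mathbf u$ by $(1;(1/2)^{[4]},1/4)$, by symmetry. Split
$$(7/8;1/2)=\tfrac58\bigl(1;(2/5)^{[4]},4/5\bigr)+\tfrac38\bigl(2/3;(2/3)^{[4]},0\bigr).$$
In the first part, write $\mathbf v=\frac25(1;0)+\frac35(0;1)$, and use (∗) and Lemma 3.4 with $\lambda=5/4$.

In the second part, discard the last column and split the second row into $(1;1,1,0,0)$ and $(1;0,0,1,1)$. In both cases the rows $(2/5,3/5,3/5)$ and $(2/3,2/3,2/3)$ remain. Split the latter into the permutations of $(1,1,0)$. Any two entries of the former sum to at least $1$, so these profiles cover.

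This completes the proof of Theorem 5.1. ∎

## 6. Discussion and future research

For a fixed number of terms and large dimensions, we have answered the question of [11] on generic and typical decompositions, to leading order in the block sizes, in two settings. The first is blocks of at most half size, at any order $d\ge3$, when no mode dominates. The second is equal cubical blocks at order three, for $R\ne6$. In both settings the transition is sharp. Below the threshold almost no tensor has a decomposition, and above it one choice of factor matrices serves every tensor.

The values that we have determined share one description. Each is the smallest $\alpha\in(0,1]$ at which the inclusion–exclusion sum
$$\sum_{k=0}^R(-1)^k\binom Rk\bigl(1-k(1-\alpha)\bigr)_+^d\tag{6.1}$$
vanishes. We conjecture that this holds for all $R$ and $d$. The first open case at order three is $\alpha_6=\xi_6$. The proof of Lemma 5.2 does not carry over to six terms, because it discards two columns and still needs five.

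The sum (6.1) also arises, asymptotically, in Fröberg's conjecture on ideals of generic forms [13]. The threshold $2^d$ resembles the thresholds in the conjectures of Nagata [18] and Iarrobino [14]. We know of no implication between those problems and ours.

Our results are asymptotic. We have not estimated the lower-order terms in the block sizes, or the conditioning of the linear system for the cores near the threshold.
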